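\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage{braket}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\newcommand{\id}{\mathbf{1}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}

\begin{document}

\title{\large\bfseries An elementary proof of the random coding exponents for data compression\\
with quantum side information and for classical-quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The random coding exponent is a lower bound on how fast the error probability of a good code decays with its blocklength.
Renes [arXiv:2207.08899] established it for compression of classical data with quantum side information, and for symmetric classical-quantum channels, by way of privacy amplification.
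Cheng and Liu [arXiv:2507.06232] later gave a direct proof based on an operator layer cake theorem.
Here we give a short proof, for finite alphabets and finite-dimensional quantum systems, in which no decoder is constructed.
The error of the optimal measurement is instead bounded using the dual operator of minimum-error discrimination.
Beyond linear algebra and Jensen's inequality for real functions, the argument needs only the operator monotonicity and concavity of $t\mapsto t^r$ for $0<r\leq 1$.
It yields Gallager's bound with prefactor one at every blocklength and does not require channel symmetry.
For alphabets of prime size it also recovers the linear Toeplitz compressors and, for symmetric channels, the coset codes of the original result.
\end{abstract}

\section{Introduction}

Gallager's proof of the classical coding theorem takes only a few lines~\cite{gallager}.
One bounds the error of the optimal decoder by an expression in fractional powers of the likelihoods, and then averages over a random code using Jensen's inequality.
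The resulting exponent is optimal above a critical rate, where it meets the sphere-packing bound~\cite{sgb}.

For channels with classical input and quantum output (CQ channels), Burnashev and Holevo conjectured the analogous bound and proved it for pure output states~\cite{bh,holevo00}.
Exponents for mixed states, weaker in general, were obtained by Hayashi~\cite{hayashi07}, Cheng~\cite{cheng23}, and Beigi and Tomamichel~\cite{bt}.
The sphere-packing bound is due to Dalai~\cite{dalai}, and its counterpart for compression with quantum side information to Cheng et al.~\cite{chdh}.
Renes~\cite{renes22} reached the random coding exponent for compression and for symmetric channels.
His proof uses the duality of channels and codes~\cite{renes18} to convert the problem into one of privacy amplification, applies a bound of Hayashi~\cite{hayashi15}, and converts back using the duality of R\'enyi entropies.
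Building on this result, Renes~\cite{renes24} and Li and Yang~\cite{ly} removed the symmetry assumption.

The most direct proofs we know of are those of Cheng and Liu, who settled the conjecture in its one-shot form.
They decode with a pretty good measurement built from fractional powers of the states, and the difficulty lies in a ``tilting'' inequality for the error of that measurement.
In~\cite{cl25} this inequality is derived from an operator layer cake theorem, which expresses the derivative of the matrix logarithm as an integral of spectral projections, together with estimates from binary hypothesis testing.
In~\cite{cl26} it is obtained with the optimal constant from Epstein's concavity theorem and two log-majorization inequalities.

In this paper we show that the exponents can be had without analyzing any particular measurement.
By the optimality conditions of Holevo~\cite{holevo73} and Yuen, Kennedy, and Lax~\cite{ykl}, the optimal guessing probability is the trace of an operator which dominates each of the weighted states.
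Fractional powers preserve this domination.
A Gallager-type bound then follows from one short chain of inequalities, \eqref{eq:chain} below, whose two auxiliary estimates are proved by writing out a trace in an eigenbasis.
No purifications, integral representations, matrix derivatives, or hypothesis testing bounds are involved.
Averaging over codes gives the two achievability results of~\cite{renes22}, namely \eqref{eq:DC} for compression and \eqref{eq:CC} for channel coding, the latter for every CQ channel with finite input alphabet and finite-dimensional output.
The bounds themselves are known from the works above, and the contribution here is the proof.

\section{Mathematical setup}

\subsection{Matrix powers and entropies}

All alphabets are finite, all Hilbert spaces are finite-dimensional, and logarithms are to base two.
Throughout, the parameters $s$ and $\alpha$ are related by
\begin{equation}
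\alpha=\frac1{1+s}\,,\qquad s=\frac{1-\alpha}{\alpha}\,.
\end{equation}
The derivations assume $0<s\leq1$, that is, $\frac12\leq\alpha<1$.
The endpoint $s=0$ can be included in the final exponents because it contributes the trivial value zero.

We rely on one textbook fact~\cite[Chapter V]{bhatia}: for $0<r\leq1$, the function $t\mapsto t^r$ is operator monotone and operator concave on $[0,\infty)$.
That is, $0\leq A\leq K$ implies $A^r\leq K^r$, and $\Ex[C^r]\leq(\Ex\,C)^r$ for a random operator $C\geq0$ taking finitely many values.

We also use an instance of Klein's inequality.
For positive semidefinite operators with spectral decompositions $S=\sum_i\lambda_i\ketbra{u_i}$ and $K=\sum_j\mu_j\ketbra{v_j}$, expanding the trace gives
\begin{equation}
\label{eq:klein}
\tr[(S-K)(S^s-K^s)]=\sum_{i,j}|\braket{u_i|v_j}|^2\,(\lambda_i-\mu_j)(\lambda_i^s-\mu_j^s)\geq0\,.
\end{equation}

The compression exponent is stated in terms of the Petz conditional entropy
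$\bar H^\uparrow_\alpha(Z|B)_\psi=\max_{\sigma}\frac1{1-\alpha}\log\tr[\psi_{ZB}^\alpha(\id_Z\otimes\sigma_B)^{1-\alpha}]$
of a CQ state $\psi_{ZB}=\sum_zP(z)\ketbra z\otimes\varphi(z)$, where the maximum is over states $\sigma_B$.
With $G=\sum_z(P(z)\varphi(z))^\alpha$, the trace in the definition is $\tr[G\sigma^{1-\alpha}]$.
By H\"older's inequality it is largest for $\sigma\propto G^{1/\alpha}$, which gives the familiar closed form~\cite{sw}
\begin{equation}
\label{eq:sibson}
2^{s\bar H^\uparrow_\alpha(Z|B)_\psi}=\tr[G^{1+s}]\,.
\end{equation}
No other property of the entropy is needed.

\subsection{Duality in state discrimination}

Let $\{\rho_x\}$ be a finite, nonempty family of positive semidefinite operators.
We think of them as states multiplied by their prior probabilities, but impose no normalization.
The minimum error in discriminating them is
\begin{equation}
\Err(\{\rho_x\})=\min_{\Lambda}\sum_x\tr[\rho_x(\id-\Lambda_x)]\,,
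\end{equation}
where the minimum is over POVMs $\{\Lambda_x\}$ and is attained by compactness.
The optimality conditions of~\cite{holevo73,ykl} provide an operator $Y$ such that
\begin{equation}
\label{eq:dual}
Y\geq\rho_x\quad\text{for all }x\,,\qquad\Err(\{\rho_x\})=\sum_x\tr[\rho_x]-\tr[Y]\,.
\end{equation}

For completeness we recall the standard perturbation argument (see, e.g.,~\cite{bc}).
Take an optimal POVM and set $Y=\frac12\sum_{x'}(\rho_{x'}\Lambda_{x'}+\Lambda_{x'}\rho_{x'})$, which has the required trace.
For any $x$, any rank-one projection $\Pi$, and $0\leq\epsilon\leq1$, the operators
$(\id-\epsilon\Pi)\Lambda_{x'}(\id-\epsilon\Pi)+\delta_{xx'}(2\epsilon-\epsilon^2)\Pi$
again form a POVM.
Its error exceeds the minimum by $2\epsilon\tr[\Pi(Y-\rho_x)]+O(\epsilon^2)$.
Hence $\tr[\Pi(Y-\rho_x)]\geq0$ for every $\Pi$, which is to say $Y\geq\rho_x$.

\section{A Gallager bound for the optimal measurement}
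\label{sec:core}

We begin with an estimate for two operators.
Suppose that $A,C\geq0$ and that $S=A+C$ is invertible.
Put $T=S^{(s-1)/2}$, so that $TST=S^s$.
Choose an orthonormal eigenbasis $\{\ket j\}$ of $C$, with eigenvalues $c_j$, and let $a_j=\braket{j|A|j}$.
Then $\braket{j|S|j}=a_j+c_j>0$.
Since $t^s$ is concave and $t^{(s-1)/2}$ is convex, Jensen's inequality for the spectral distribution of $S$ in the state $\ket j$ gives
\begin{equation}
\label{eq:jensen}
\braket{j|S^s|j}\leq(a_j+c_j)^s\,,\qquad\braket{j|T|j}\geq(a_j+c_j)^{(s-1)/2}\,.
\end{equation}
Substituting $A=S-C$, discarding the terms with $j\neq k$, and using \eqref{eq:jensen}, we find
\begin{equation}
\label{eq:two}
\begin{aligned}
\tr[ATCT]
&=\sum_jc_j\braket{j|S^s|j}-\sum_{j,k}c_jc_k\,|\braket{j|T|k}|^2\\
&\leq\sum_j\Big(c_j(a_j+c_j)^s-c_j^2(a_j+c_j)^{s-1}\Big)\\
&=\sum_j\frac{a_jc_j}{(a_j+c_j)^{1-s}}
\;\leq\;\sum_ja_jc_j^s\;=\;\tr[AC^s]\,.
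\end{aligned}
\end{equation}

Now consider an arbitrary family $\{\rho_x\}$, and define
\begin{equation}
A_x=\rho_x^\alpha\,,\qquad S=\sum_xA_x\,,\qquad C_x=S-A_x\,.
\end{equation}
If $S=0$ the error vanishes.
Otherwise we restrict to the support of $S$.
It contains the support of every $\rho_x$, so the restriction leaves the error unchanged, and we may again put $T=S^{(s-1)/2}$.
Take $Y$ from \eqref{eq:dual} on this space and set $K=Y^\alpha$.
Operator monotonicity turns $\rho_x\leq Y$ into $A_x\leq K$, and this in turn implies
\begin{equation}
\label{eq:order}
A_x^s\leq K^s\qquad\text{and}\qquad S-K\leq C_x\qquad\text{for all }x\,.
\end{equation}
Because $\rho_x=A_x^{1+s}$ and $Y=K^{1+s}$, it follows from \eqref{eq:dual} that
\begin{equation}
\label{eq:chain}
\begin{aligned}
\Err(\{\rho_x\})
&=\sum_x\tr[A_xA_x^s]-\tr[KK^s]\\
&\leq\tr[(S-K)K^s]&&\text{by \eqref{eq:order} and }A_x\geq0\\
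&\leq\tr[(S-K)S^s]&&\text{by \eqref{eq:klein}}\\
&=\sum_x\tr[(S-K)\,TA_xT]&&\text{since }S^s=TST\\
&\leq\sum_x\tr[C_x\,TA_xT]&&\text{by \eqref{eq:order} and }TA_xT\geq0\\
&\leq\sum_x\tr[A_xC_x^s]&&\text{by \eqref{eq:two}, as }A_x+C_x=S\,.
\end{aligned}
\end{equation}
None of these steps requires $S-K$ to be positive.
We have shown that for every finite family of positive semidefinite matrices $\rho_x$, every $0<s\leq1$, and $\alpha=1/(1+s)$,
\begin{equation}
\label{eq:gallager}
\boxed{\;\Err(\{\rho_x\})\leq\sum_x\tr\Big[\rho_x^\alpha\Big(\sum_{x'\neq x}\rho_{x'}^\alpha\Big)^{s}\Big]\,.\;}
\end{equation}

When the states commute, $K$ is the pointwise maximum of the $A_x$, and $S-K$ is the total weight of the hypotheses rejected by the maximum likelihood decoder.
The view of $Y$ as a noncommutative maximum is developed by Audenaert and Mosonyi~\cite{am}.
Applying operator monotonicity to a common upper bound of the states is also the idea of Ozawa's proof, presented in~\cite{jops}, of the binary Chernoff inequality of~\cite{audenaert}.
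The device of dropping off-diagonal terms to reach a scalar inequality, as in \eqref{eq:two}, is used for a different quadratic form by Lee and Lami~\cite{ll}.
Inequality \eqref{eq:gallager} itself also follows from the sharp tilting inequality of~\cite{cl26}.

\section{Error exponents}

It remains to average \eqref{eq:gallager} over a random code.
This step is the usual one, as in~\cite{gallager,cl25}.
Let $\mathcal Z$ be an alphabet of size $d\geq2$.
For $z\in\mathcal Z^n$ write $P(z)=\prod_iP(z_i)$ and $\varphi(z)=\bigotimes_i\varphi(z_i)$.

\subsection{Data compression with quantum side information}

The source consists of $n$ copies of a CQ state $\psi_{ZB}$.
A compressor is a function $f$ on $\mathcal Z^n$, and the decompressor must determine $Z^n$ from $f(Z^n)$ and $B^n$.
It may use a different measurement for each value $h$ of $f$.
With $\rho_z=P(z)\varphi(z)$, its optimal error probability is therefore
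\begin{equation}
\label{eq:bins}
\Perr(f)=\sum_h\Err(\{\rho_z:f(z)=h\})\,.
\end{equation}
For surjective linear $f$ this is the quantity written $\Perr(\hat Z|B^n\check Z)$ in~\cite{renes22}.
Applying \eqref{eq:gallager} to each term gives
\begin{equation}
\Perr(f)\leq\sum_z\tr[\rho_z^\alpha\,C_z^s]\,,\qquad C_z=\sum_{z'\neq z:\,f(z')=f(z)}\rho_{z'}^\alpha\,.
\end{equation}
Let $f$ be drawn from any 2-universal family with $M$ values, meaning that $\Pr[f(z)=f(z')]\leq1/M$ whenever $z\neq z'$.
Since $\sum_z\rho_z^\alpha=G^{\otimes n}$, we have $\Ex\,C_z\leq G^{\otimes n}/M$.
Operator concavity and monotonicity then give $\Ex[C_z^s]\leq M^{-s}(G^{\otimes n})^s$, and so by \eqref{eq:sibson}
\begin{equation}
\label{eq:DCfinite}
\Ex\,\Perr(f)\leq M^{-s}\tr[(G^{\otimes n})^{1+s}]=M^{-s}\,2^{ns\bar H^\uparrow_\alpha(Z|B)_\psi}\,.
\end{equation}

A uniformly random function is 2-universal.
When $d$ is prime and $\mathcal Z=\mathbb Z_d$, so is the surjective linear map
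\begin{equation}
\label{eq:toeplitz}
f(u,v)=u+Jv\,,\qquad u\in\mathbb Z_d^m\,,\quad v\in\mathbb Z_d^{n-m}\,,
\end{equation}
with $M=d^m$, where $J_{ij}=t_{i-j}$ is a Toeplitz matrix whose entries $t_\ell$ are independent and uniform.
By linearity, it is enough to check that $f$ vanishes at a given $(u,v)\neq0$ with probability at most $d^{-m}$.
If $v=0$, it never does.
Otherwise let $k$ be the first index with $v_k\neq0$.
Then $(Jv)_i$ equals $t_{i-k}v_k$ plus terms involving only $t_\ell$ with $\ell<i-k$.
Each entry of $Jv$ is thus uniform given the preceding ones, and the probability is exactly $d^{-m}$.

Given a rate $0<R<\log d$, take $M=d^m$ with $m=\lfloor nR/\log d\rfloor$, so that $2^{nR}/d\leq M\leq2^{nR}$.
Let $f_n$ be the member of the family with the smallest error.
Then \eqref{eq:DCfinite} gives $\Perr(f_n)\leq d\,2^{-ns(R-\bar H^\uparrow_\alpha(Z|B)_\psi)}$ for all $0<s\leq1$.
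For $R\geq\log d$ let $f_n$ be the identity, which makes no error.
Hence, for every CQ source and every $R>0$, there are compressors $f_n$ of rate at most $R$ with
\begin{equation}
\label{eq:DC}
\boxed{\;\liminf_{n\to\infty}\tfrac{-1}n\log\Perr(f_n)\geq\max_{\alpha\in[1/2,1]}\tfrac{1-\alpha}\alpha\big(R-\bar H^\uparrow_\alpha(Z|B)_\psi\big)\,.\;}
\end{equation}
For prime $d$ they can be chosen of the linear form \eqref{eq:toeplitz}.
This is the compression theorem of~\cite{renes22}.
For $R>H(Z|B)_\psi$, the sphere-packing exponent of~\cite{chdh} is the supremum of the same expression over $0<\alpha\leq1$, so the two coincide when that supremum is attained at some $\alpha\geq\frac12$.

\subsection{Channel coding}

Let $W:z\mapsto\varphi(z)$ be a CQ channel.
For an input distribution $P$ on $\mathcal Z$, define
\begin{equation}
\theta_P=\sum_{z\in\mathcal Z}P(z)\varphi(z)^\alpha\,,\qquad
E_0(s,P,W)=-\log\tr[\theta_P^{1+s}]\,,\qquad
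E_0(s,W)=\max_PE_0(s,P,W)\,.
\end{equation}
A code $\mathcal C$ with $N$ equiprobable codewords $w_1,\dots,w_N\in\mathcal Z^n$ has optimal average error $\Perr(\mathcal C)=\Err(\{\varphi(w_i)/N\})$.
The error exponent $E(W,R)$ is the limit inferior of $\frac{-1}n\log\Perr(\mathcal C)$ for the best codes with $N=\lceil2^{nR}\rceil$.
As $\alpha(1+s)=1$, inequality \eqref{eq:gallager} reads
\begin{equation}
\Perr(\mathcal C)\leq\frac1N\sum_{i=1}^N\tr\Big[\varphi(w_i)^\alpha\Big(\sum_{j\neq i}\varphi(w_j)^\alpha\Big)^s\Big]\,.
\end{equation}
Draw all letters of all codewords independently according to $P$.
Then $\varphi(w_i)^\alpha$ has mean $\theta_P^{\otimes n}$, while the inner sum is independent of $w_i$ and has mean $(N-1)\theta_P^{\otimes n}$.
By operator concavity,
\begin{equation}
\label{eq:CCfinite}
\Ex\,\Perr(\mathcal C)\leq(N-1)^s\tr[(\theta_P^{\otimes n})^{1+s}]=(N-1)^s\,2^{-nE_0(s,P,W)}\,.
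\end{equation}
This is the bound conjectured by Burnashev and Holevo, with prefactor one.
Some code does at least as well as the average, and $N-1\leq2^{nR}$.
Optimizing over $P$ and $s$, we obtain for every CQ channel $W$ and every $R>0$
\begin{equation}
\label{eq:CC}
\boxed{\;E(W,R)\geq\max_{s\in[0,1]}\big(E_0(s,W)-sR\big)\,.\;}
\end{equation}
For symmetric $W$ this is the channel coding theorem of~\cite{renes22}.
Dalai's sphere-packing exponent~\cite{dalai} is the supremum of the same expression over $s\geq0$.

The codes in~\cite{renes22} have additional structure: they are cosets of linear Toeplitz codes.
To recover this as well, let $d$ be prime and apply \eqref{eq:DCfinite} to the uniform distribution $P'$ and the family \eqref{eq:toeplitz}.
Each $f$ divides $\mathbb Z_d^n$ into $d^m$ cosets of its kernel, each of size $N=d^{n-m}$.
By \eqref{eq:bins}, $\Perr(f)$ is the average of their error probabilities as channel codes.
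Moreover $G=d^{1-\alpha}\theta_{P'}$, so that $\tr[G^{1+s}]=d^s\,2^{-E_0(s,P',W)}$.
Some coset $\mathcal C$ therefore satisfies
\begin{equation}
\label{eq:coset}
\Perr(\mathcal C)\leq N^s\,2^{-nE_0(s,P',W)}\,.
\end{equation}
Suppose now that $W$ is symmetric, meaning that a finite group acts transitively on $\mathcal Z$ and $\varphi(gz)=V(g)\varphi(z)V(g)^*$ for some unitaries $V(g)$.
The Schatten norm $\|\theta_P\|_{1+s}$ is convex in $P$, and it is unchanged when $P$ is translated by a group element.
The average of the translates of any $P$ is $P'$, so $E_0(s,P',W)=E_0(s,W)$.
Taking $n-m=\lceil nR/\log d\rceil$ in \eqref{eq:coset} shows that coset codes attain the exponent in \eqref{eq:CC} for symmetric channels with prime $d$, at every rate $0<R<\log d$.

\section{Discussion}

The proof has the same two stages as Gallager's, a bound for the optimal decoder of a fixed code followed by an application of concavity.
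The optimal quantum measurement has no closed form in general, but the first stage needs to know only that the dual operator dominates every state.
Working with that operator replaces both the passage through privacy amplification in~\cite{renes22} and the tilting inequality in~\cite{cl25,cl26}.
If an explicit decoder is wanted, the ordinary pretty good measurement has at most twice the optimal error~\cite{bk}, and so it attains the same exponents.

The methods of Cheng and Liu do give more than is needed for these exponents.
They control the error of each hypothesis separately, extend to infinite dimensions, and improve the prefactor in \eqref{eq:gallager} from one to $s^s(1-s)^{1-s}\in[\frac12,1]$~\cite{cl26}.
It would be interesting to know whether that constant can also be reached by an argument as elementary as the one in Section~\ref{sec:core}.
Finally, we have dealt only with achievability.
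The sphere-packing bounds, and their translation in~\cite{renes22} into a converse for privacy amplification, are separate results which are neither used nor reproved here.

\end{document}
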